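\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\E}{\mathbb E}
\newcommand{\diag}{\operatorname{diag}}

\title{Average Variance Accuracy of Neighborhood Message Passing at Arbitrary Noise Levels for Walk-Summable, Integer and Random Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighborhood message passing treats loops of length at most $r+2$ exactly and longer loops approximately. Its usual justification is decay of correlations, which deteriorates when measurements are precise or priors are weak. We prove error bounds that need no such decay and allow any arrangement of short loops. The setting is a linear Gaussian model with scalar measurements and a proper prior on each variable. The error is the leverage-weighted mean relative error of the posterior variances. The algorithm is belief propagation on the clusters that underlie extended neighborhood message passing (ENMP). For walk-summable models, which include all models with pairwise measurements, its limiting error is at most $32/(r+10)$ for all degrees, coefficients and noise levels, and the order $1/r$ is optimal. Without walk-summability, the error is $O(\log M/\log r)$ for integer measurement matrices with absolute row and column sums at most $M$. A bound of order $1/\log r$ also holds in expectation for bounded random coefficients with bounded densities. These bounds are again uniform in the noise levels. In each case, an estimator that reads only a neighborhood of radius $r+2$ attains the same order. The bounds apply to ENMP itself when no two clusters share two variables. Otherwise its update can omit factors, and we give well-conditioned examples on which its error does not vanish as $r$ grows.
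\end{abstract}

\section{Introduction}

Factor graphs allow a large estimation problem to be solved by local exchanges of messages~\cite{KFL}. For Gaussian models, belief propagation (BP) returns the correct means whenever it converges, but loops make its variances incorrect~\cite{WF,MJW}. These variances are needed to attach confidence to an estimate and to detect faulty measurements. This paper asks how much of the variance error remains once the short loops are handled exactly.

Several families of algorithms rest on the expectation that little remains. Clustering~\cite{Pearl} and generalized BP~\cite{YFW} place short loops inside regions. The methods of Cantwell, Kirkley and Newman~\cite{CN,KCN} place them inside the neighborhood of each node. Yang, Wang and Lan~\cite{YWL} recently introduced extended neighborhood message passing (ENMP), which builds such neighborhoods on a factor graph from one parameter $r$. They prove exactness when no loop is longer than $r+2$. For the remaining, approximate regime they report that accuracy improves with $r$, but they give no convergence or error guarantee.

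The available guarantees for Gaussian models depend on the strength of the couplings. Du \emph{et al.}~\cite{Du} prove that the precision messages of linear Gaussian models converge. The limit of Gaussian BP describes a covering tree rather than the given graph~\cite{WF,Wat}. Sui \emph{et al.}~\cite{Sui} bound the resulting error exponentially in the loop-free depth, under a condition on degrees and signal-to-noise ratios. In the presence of short loops, decay estimates for matrix inverses~\cite{DMS} give an error of order $\exp(-cr/\sqrt\kappa)$, where $\kappa$ is the condition number. For fixed $r$, such bounds become empty as the priors weaken or the measurements improve.

A separate line of work avoids spectral gaps by averaging over the graph. L\"uck~\cite{Luck} used the integrality of determinants to approximate kernel dimensions of integer matrices, with a logarithmic modulus of continuity. Elek~\cite{Elek} turned this argument into a local algorithm. Lyons~\cite{Lyons} and Lyons and Oveis Gharan~\cite{LOG} obtained local approximations for spanning-tree counts. These results do not provide a variance estimate that is uniform over arbitrary noise levels. For a different problem, Dong and Jain~\cite{DJ} bound the error of the Bethe approximation of the permanent in terms of the girth.

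In summary, to our knowledge no earlier bound for neighborhood message passing permits both arbitrarily many short loops and arbitrary noise levels. We give two such bounds for linear Gaussian models with $n$ scalar variables, scalar measurements and proper priors. They concern the total error $\Err$ of the posterior variances, each divided by the corresponding noise or prior variance. The normalized variances sum to $n$, so $\Err/n$ is a mean relative error. The contributions are as follows.

\begin{itemize}
\item For walk-summable models, BP on the clusters of ENMP satisfies $\Err\le 32n/(r+10)$ in the limit (Theorem~\ref{thm:ws}). No margin of walk-summability is needed, and the graph, degrees and real coefficients are otherwise arbitrary. Examples approach $4n/(r+4)$, so the order is optimal.

\item Without walk-summability, $\Err\le16n\log M/\log(r+2)$ for integer measurement matrices whose absolute row and column sums are at most $M\ge2$ (Theorem~\ref{thm:gen}). An analogous bound holds in expectation for bounded random coefficients with bounded densities. The proof rests on an exact identity for the effect of saturating the measurement precisions.

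\item Under the same assumptions, explicit estimators that read a neighborhood of radius $r+2$ achieve half of these bounds. The radius needed for a given average accuracy therefore depends on neither the size of the model nor its noise levels.

\item We show that ENMP coincides with the cluster algorithm when no two clusters share two variables. Without this condition, its error can exceed a fixed multiple of $n$ for every $r\ge4$, even on well-conditioned models (Proposition~\ref{prop:fail}).
\end{itemize}

Three further ideas are borrowed. Finite covers are a standard description of BP~\cite{Von}. Chain rules in a random order appear in~\cite{AP,KS}. Separating least-squares weights by scale goes back at least to~\cite{VY}.

Section~\ref{sec:model} states the model and the assumptions. Section~\ref{sec:method} presents the algorithm and proves the two bounds. Section~\ref{sec:ex} treats DC state estimation and gives the lower-bound examples. Section~\ref{sec:con} concludes.

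\section{Modeling and Problem Formulation}\label{sec:model}

Let $\mathcal X=\{x_1,\dots,x_n\}$ be a set of real variables. Their posterior density is proportional to a product of factors
\begin{equation}
f_a(x)=\exp\bigl(-\tfrac12w_a(h_a^Tx-z_a)^2\bigr),\qquad a\in\mathcal F,
\end{equation}
with arbitrary weights $w_a>0$. Each variable $x_i$ has a designated \emph{prior factor}, whose coefficient vector is the unit vector $e_i$ and whose weight is denoted by $w_i$. Let $H$ have rows $h_a^T$, including the prior rows, and put
\[
W=\diag(w_a),\qquad J=H^TWH,\qquad \Sigma=J^{-1}.
\]
The factor graph $\mathbb G$ joins $f_a$ to $x_i$ when $H_{ai}\ne0$. Distances and loop lengths are measured in this bipartite graph. Throughout, $r\ge0$ is even and logarithms are natural.

The quantities to be estimated are the normalized posterior variances, or \emph{leverages},
\begin{equation}
\ell_a=w_a\,h_a^T\Sigma h_a .
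\end{equation}
For the prior factor of $x_i$, this is $w_i\Sigma_{ii}$. To \emph{clamp} a variable is to treat it as known, that is, to delete its column from $H$. We use two elementary facts.
\begin{itemize}
\item[(F1)] $\sum_a\ell_a=\operatorname{tr}(J\Sigma)=n$.
\item[(F2)] $\ell_a$ does not increase when another weight is increased, a factor is added, or a variable is clamped.
\end{itemize}
The error of an estimate $\hat\ell$ is
\begin{equation}
\Err(\hat\ell)=\sum_{a\in\mathcal F}|\hat\ell_a-\ell_a| .
\end{equation}
By (F1), $\Err/n$ is the mean of the relative variance errors, taken with weights $\ell_a/n$. Section~\ref{sec:sharp} shows that some averaging of this kind is unavoidable.

We consider two classes of models.

\medskip\noindent\textbf{Assumption W (walk-summable).} The matrix $\bar J$ with entries $\bar J_{ii}=J_{ii}$ and $\bar J_{ij}=-|J_{ij}|$ for $i\ne j$ is positive definite.

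\medskip
This is the condition of~\cite{MJW}. It holds whenever every factor involves at most two variables, a known fact~\cite{Boman}. Indeed, $x^T\bar Jx$ is then at least $\sum_iw_ix_i^2$ plus a sum of squares of the form $w_a(|H_{ai}x_i|-|H_{aj}x_j|)^2$.

\medskip\noindent\textbf{Assumption I (integer or random coefficients).} The weights are deterministic. The absolute row and column sums of $H$ are at most $M$, where $M\ge2$. One of the following holds.
\begin{itemize}
\item[(a)] $H$ is an integer matrix. In this case put $\theta=\log M$.
\item[(b)] $H=H_0+\sum_j\xi_jH_j$ is a finite sum, where the $H_j$ are integer matrices and the $\xi_j$ are independent real random variables with densities bounded by $\rho\ge1/2$. In this case put $\theta=\log M+1+\log(2\rho)$.
\end{itemize}
In case (b), the edges of $\mathbb G$ are the entries that are not identically zero. The constant $\theta$ does not involve $n$ or the weights.

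Case (b) covers small perturbations of any real model of maximum degree $\Delta$. Scale each row to have largest absolute entry one, absorbing the scale into its weight. Then add independent uniform noise from $[-\sigma,\sigma]$, $0<\sigma\le1$, to the nonzero entries of the non-prior rows. The result satisfies Assumption~I with $\theta=\log(2e\Delta/\sigma)$.

\section{The Cluster Message Passing Method}\label{sec:method}

\subsection{Extended neighborhood modeling}\label{sec:neigh}

\begin{definition}[$r$-cluster]
Call two factors linked if they lie on a common loop of length at most $r+2$. The \emph{$r$-clusters} are the classes of the equivalence relation generated by these links. A cluster $c$ contains the variable $x_i$, written $i\in c$, if one of its factors involves $x_i$. The \emph{cluster graph} is the bipartite graph of this incidence relation.
\end{definition}

Every prior factor is a cluster by itself. The extended neighborhood $N_i$ of~\cite{YWL} starts from the factors at $x_i$. It repeatedly absorbs the variables of its factors and the loops of length at most $r+2$ through its factors. Hence $N_i$ is the union of the clusters containing $x_i$. The residual neighborhood $N_{j\setminus i}$ consists of $x_j$ and the clusters that contain $x_j$ but not $x_i$. The ENMP update is
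\begin{equation}\label{eq:enmp}
q_{i\leftarrow j}(x_j)=\int\prod_{f_a\in N_{j\setminus i}}f_a\prod_{x_k\in N_{j\setminus i},\,k\ne j}q_{j\leftarrow k}(x_k)\,dx_k .
\end{equation}
The belief of $x_i$ is the marginal of the product of the factors in $N_i$ and the messages $q_{i\leftarrow j}$.

Suppose that no two clusters share two variables. Then $x_i$ and $x_j$ lie in a unique common cluster $c$, and the other clusters at $x_j$ meet one another only in $x_j$. The integral~\eqref{eq:enmp} factorizes over them, and $q_{i\leftarrow j}$ is the BP message from $x_j$ to $c$. In this case ENMP is BP on the cluster graph. We analyze the latter algorithm on all graphs.

\begin{definition}[Faithful lift]
An \emph{$N$-lift} of the model consists of an $N$-sheeted covering graph $\mathbb G'$ of $\mathbb G$, with weights and coefficients copied from $\mathbb G$. It is \emph{$r$-faithful} if every closed walk of length at most $r+2$ in $\mathbb G$ lifts to closed walks. We write $\bar\ell_a$ for the average of the leverages of the $N$ copies of $f_a$ in the lifted model.
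\end{definition}

\subsection{Gaussian message passing rules}

Let $J_c=\sum_{a\in c}w_ah_ah_a^T$, restricted to the variables of $c$. The precision messages of BP on the cluster graph are
\begin{equation}\label{eq:bp}
\lambda^t_{i\to c}=\sum_{c'\ni i,\;c'\ne c}\lambda^t_{c'\to i},\qquad
\lambda^{t+1}_{c\to i}=\min_{x:\,x_i=1}\Bigl(x^TJ_cx+\sum_{j\in c,\;j\ne i}\lambda^t_{j\to c}\,x_j^2\Bigr).
\end{equation}
Initially $\lambda^0_{c\to i}=w_i$ if $c$ is the prior of $x_i$, and $\lambda^0_{c\to i}=0$ otherwise. The estimates are
\begin{equation}
\hat\Sigma^t_c=\bigl(J_c+\diag(\lambda^t_{i\to c})_{i\in c}\bigr)^{-1},\qquad
\hat\ell^t_a=w_a\,h_a^T\hat\Sigma_c^th_a\quad(a\in c).
\end{equation}
Put $\lambda_i^t=\sum_{c\ni i}\lambda^t_{c\to i}$. The estimated marginal variance of $x_i$ is $1/\lambda_i^t$, and the estimate for its prior factor is $w_i/\lambda_i^t$. Let $\nu_i$ be the number of non-prior clusters containing $x_i$, and define
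\[
\Gamma=\sum_i\nu_i\log(J_{ii}/w_i).
\]

\begin{lemma}\label{lem:bp}
The following properties hold for every model of Section~\ref{sec:model}, without Assumption W or I.

\textit{(P1)} The estimates $\hat\ell^t_a$ decrease to limits $\hat\ell_a$ with $\sum_a\hat\ell_a=n$. Every nonnegative initialization of~\eqref{eq:bp} gives the same limits.

\textit{(P2)} $\sum_a(\hat\ell_a^t-\hat\ell_a)\le\Gamma/(t+1)$.

\textit{(P3)} For every $t$ there is an $r$-faithful lift, depending only on $\mathbb G$, $r$ and $t$, for which $\sum_a|\bar\ell_a-\hat\ell_a|\le2\Gamma/(t+1)$.
\end{lemma}

The proof is in Appendix~\ref{app:bp}. The convergence in (P1) is essentially due to~\cite{Du}. By (P2), every bound on $\Err(\hat\ell)$ below also holds for $\Err(\hat\ell^t)$ after $\Gamma/(t+1)$ is added.

The two theorems follow one plan. We construct a local estimator $\tilde\ell$ that is accurate on the model and on its faithful lifts, and that cannot distinguish between them. Property (P3) then transfers its accuracy to $\hat\ell$.

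\subsection{Walk-summable models}

\begin{theorem}\label{thm:ws}
Suppose that Assumption W holds.

\textit{(i)} There is an estimator $\tilde\ell$, with $\tilde\ell_a$ determined by the part of the model within distance $r+2$ of $f_a$, such that $\Err(\tilde\ell)\le16n/(r+10)$.

\textit{(ii)} The limit of~\eqref{eq:bp} satisfies
\[
\Err(\hat\ell)\le\frac{32\,n}{r+10}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a chain rule for the leverages.}
For $V\subseteq\mathcal X$, let $\Sigma^V$ be the inverse of the principal submatrix $J_V$, padded with zeros. This is the covariance when the variables outside $V$ are clamped. For $x_i\in V$, define the vector
\[
\psi^{i,V}=W^{1/2}H\,\Sigma^Ve_i\big/\sqrt{\Sigma^V_{ii}},
\]
which is indexed by the factors. The vector $J\Sigma^Ve_i$ agrees with $e_i$ on $V$. Hence, for $x_i\in V'\subseteq V$,
\begin{equation}\label{eq:cos}
\langle\psi^{i,V},\psi^{i,V'}\rangle=\sqrt{\Sigma^{V'}_{ii}/\Sigma^V_{ii}} .
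\end{equation}
In particular, these are unit vectors. The Schur complement formula gives
\[
\Sigma^V-\Sigma^{V\setminus\{x_i\}}=\Sigma^Ve_ie_i^T\Sigma^V/\Sigma^V_{ii}.
\]
Give the variables independent labels $\tau_j$, uniform on $[0,1]$, and put $V_i=\{x_j:\tau_j\ge\tau_i\}$. Clamping the variables in increasing order of their labels yields
\begin{equation}\label{eq:chain}
\ell_a=\sum_i\bigl(\psi_a^{i,V_i}\bigr)^2 .
\end{equation}

\emph{Step 2: the local estimator.}
Let $D=\lfloor r/4\rfloor$, and let $B_i$ be the set of variables within distance $2D$ of $x_i$. Define
\begin{equation}\label{eq:loc1}
\tilde\ell_a=\sum_i\E\bigl(\psi_a^{i,V_i\cap B_i}\bigr)^2 .
\end{equation}
The $i$th term is determined by the ball of radius $2D+1$ around $x_i$, and it vanishes unless $f_a$ lies in that ball. Thus $\tilde\ell_a$ is determined within distance $4D+2\le r+2$ of $f_a$.

Any two unit vectors satisfy
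\[
\sum_a|\psi_a^2-\psi_a'^2|\le\|\psi-\psi'\|\,\|\psi+\psi'\|=2\sqrt{1-\langle\psi,\psi'\rangle^2}.
\]
Together with \eqref{eq:cos}--\eqref{eq:loc1}, this gives
\begin{equation}\label{eq:red}
\Err(\tilde\ell)\le2\sum_i\E\sqrt{1-\Sigma_{ii}^{V_i\cap B_i}\big/\Sigma_{ii}^{V_i}} .
\end{equation}

\emph{Step 3: the variance ratio.}
The matrix $\bar J$ is a nonsingular M-matrix, so $d=\bar J^{-1}\mathbf 1$ is positive. Rescale each variable $x_j$ by $d_j$. This leaves the ratio in~\eqref{eq:red} unchanged and makes $J$ strictly diagonally dominant. The matrix $T$ with $T_{jj}=0$ and $T_{jk}=-J_{jk}/J_{jj}$ for $j\ne k$ then has absolute row sums less than one.

Write $V=V_i$, $V'=V\cap B_i$, $g=\Sigma^Ve_i$ and $g'=\Sigma^{V'}e_i$. The equation $g=Tg+e_i/J_{ii}$ holds on $V$. Therefore $|g|$ attains its maximum at $x_i$, and $|g_j|\le\Sigma^V_{ii}$ for all $j$. The vector $g'$ satisfies the same equation on $V'$. Subtracting and iterating gives
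\[
\Sigma^V_{ii}-\Sigma^{V'}_{ii}
=\sum_{k\ge0}\bigl[(T_{V',V'})^k\,T_{V',V\setminus V'}\,g_{V\setminus V'}\bigr]_i
\le p_i\,\Sigma^V_{ii}.
\]
Here $p_i$ is defined through the killed Markov chain with transition probabilities $|T_{jk}|$, started at $x_i$. It is the probability that the chain leaves $B_i$ and stays in $V$ up to and including that step.

The chain does not depend on the labels. A trajectory that leaves $B_i$ visits at least $D+1$ distinct variables other than $x_i$. Given $\tau_i$, each of them lies in $V$ independently with probability $1-\tau_i$. Hence $\E[p_i\mid\tau_i]\le(1-\tau_i)^{D+1}$, and Jensen's inequality gives
\[
\E\sqrt{p_i}\le\int_0^1(1-\tau)^{(D+1)/2}\,d\tau=\frac2{D+3}.
\]
Since $r$ is even, $D+3\ge(r+10)/4$. Substitution into~\eqref{eq:red} proves (i).

\emph{Step 4: transfer to message passing.}
For $r=0$, statement (ii) follows from $\Err(\hat\ell)\le2n$. Let $r\ge2$, and consider an $r$-faithful $N$-lift.

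Closed walks of length four lift to closed walks. Consequently, if $x_i$ and $x_j$ share a factor, each copy of $x_i$ shares factors with exactly one copy of $x_j$, and the corresponding entry of the lifted precision matrix is $J_{ij}$. The rescaling in Step~3 therefore makes the lifted matrix strictly diagonally dominant too. So the lift satisfies Assumption~W.

Since $4D+2\le r+2$, the ball of radius $2D+1$ around each copy of $x_i$ is isomorphic to the ball around $x_i$. Thus the estimator~\eqref{eq:loc1} in the lift, averaged over the copies of $f_a$, equals $\tilde\ell_a$. Applying (i) to the lift and dividing by $N$ gives $\sum_a|\bar\ell_a-\tilde\ell_a|\le16n/(r+10)$. With the lift of (P3), we obtain
\[
\Err(\hat\ell)\le\sum_a|\ell_a-\tilde\ell_a|+\sum_a|\tilde\ell_a-\bar\ell_a|+\sum_a|\bar\ell_a-\hat\ell_a|
\le\frac{32n}{r+10}+\frac{2\Gamma}{t+1}.
\]
Letting $t\to\infty$ proves (ii).
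\end{proof}

\subsection{Models without walk-summability}

Step 3 used a maximum principle, which general models lack. We instead let each factor work in its own well-conditioned model, in which weights far from its own are saturated.

Write $u_a=\log w_a$, and regard the leverages as functions $\ell_a(u)$. Let
\[
\Phi(u)=\log\det\bigl(H^T\diag(e^{u})H\bigr),\qquad
\mathcal K=\sum_au_a\ell_a(u)-\Phi(u)+\Phi(0).
\]
Then $\partial\Phi/\partial u_a=\ell_a$. For a real number $s$, let $u\wedge s$ and $u\vee s$ denote the coordinatewise minimum and maximum of $u$ and $s$.

\begin{lemma}[Saturation identity]\label{lem:sat}
For every model of Section~\ref{sec:model},
\begin{equation}\label{eq:sat}
\sum_a\int_{u_a}^{\infty}\bigl[\ell_a(u\wedge s)-\ell_a(u)\bigr]ds
=\mathcal K
=\sum_a\int_{-\infty}^{u_a}\bigl[\ell_a(u)-\ell_a(u\vee s)\bigr]ds .
\end{equation}
Consequently, for $L>0$, the vectors $u^{(a)}=(u\wedge(u_a+L))\vee(u_a-L)$ satisfy
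\begin{equation}\label{eq:sat2}
\sum_a\bigl|\ell_a(u^{(a)})-\ell_a(u)\bigr|\le\frac{2\mathcal K}{L},\qquad
\sum_a\ell_a(u^{(a)})\le n+\frac{\mathcal K}{L}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u_-$ and $u_+$ be the smallest and largest coordinates of $u$. Only $s\in[u_-,u_+]$ contributes to~\eqref{eq:sat}. By (F1), for almost every such $s$,
\[
\sum_{a:\,u_a<s}\ell_a(u\wedge s)=n-\frac{d}{ds}\Phi(u\wedge s).
\]
Since $\Phi(u\wedge u_-)=\Phi(0)+nu_-$, the integral of the right side over $[u_-,u_+]$ is $nu_+-\Phi(u)+\Phi(0)$. Subtracting $\sum_a(u_+-u_a)\ell_a(u)$ gives $\mathcal K$. This proves the first equality.

Similarly,
\[
\sum_{a:\,u_a>s}\ell_a(u\vee s)=n-\frac{d}{ds}\Phi(u\vee s).
\]
Since $\Phi(u\vee u_+)=\Phi(0)+nu_+$, the integral of the right side is $\Phi(u)-\Phi(0)-nu_-$. Subtracting it from $\sum_a(u_a-u_-)\ell_a(u)$ proves the second equality.

By (F2), the integrands in~\eqref{eq:sat} are nonnegative and do not increase as $s$ moves away from $u_a$. Put
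\[
\ell_a^+=\ell_a(u\wedge(u_a+L)),\qquad \ell_a^-=\ell_a(u\vee(u_a-L)).
\]
Then $\sum_a(\ell_a^+-\ell_a)\le\mathcal K/L$ and $\sum_a(\ell_a-\ell_a^-)\le\mathcal K/L$. By (F2) again, both $\ell_a(u)$ and $\ell_a(u^{(a)})$ lie in $[\ell_a^-,\ell_a^+]$. This proves~\eqref{eq:sat2}.
\end{proof}

The next lemma bounds $\mathcal K$ independently of the weights. It is the only place where the arithmetic of $H$ enters, and it uses integrality in the manner of~\cite{Luck}.

\begin{lemma}\label{lem:height}
Under Assumption I, $\E\,\mathcal K\le2\theta n$. In case (a) the expectation can be omitted.
\end{lemma}

\begin{proof}
For a set $S$ of $n$ rows, let $H_S$ be the corresponding square submatrix and let $u(S)=\sum_{a\in S}u_a$. The Cauchy--Binet formula gives
\[
e^{\Phi(u)}=\sum_S\det(H_S)^2e^{u(S)} .
\]
Differentiation shows that $\sum_au_a\ell_a$ is a weighted average of the numbers $u(S)$ with $\det H_S\ne0$. Let $S^*$ maximize $u(S)$ among the sets whose determinant is not identically zero. This set is not random. We have
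\[
\sum_au_a\ell_a\le u(S^*),\qquad
\Phi(u)\ge u(S^*)+2\log|\det H_{S^*}|.
\]
The bounds on the row and column sums give $\|H\|\le M$, so $\Phi(0)\le2n\log M$. Therefore
\begin{equation}\label{eq:K}
\mathcal K\le2n\log M-2\log|\det H_{S^*}| .
\end{equation}
In case (a), the determinant is a nonzero integer, and the lemma follows.

In case (b), put $\gamma=1+\log(2\rho)$ and $\log^-y=\max(-\log y,0)$. For every complex number $\zeta$,
\[
\E\log^-|\xi_j-\zeta|\le\int_0^\infty\min(1,2\rho e^{-s})\,ds=\gamma .
\]
We claim that $\E\log^-|P(\xi)|\le\gamma\deg P$ for every nonzero integer polynomial $P$. This is clear for constants. Otherwise, let $P$ have degree $k$ in $\xi_1$. Its leading coefficient is a nonzero integer polynomial in the other parameters, of degree at most $\deg P-k$. Condition on those parameters and factor $P$ into this coefficient and $k$ terms $\xi_1-\zeta$. The claim follows by induction on the number of parameters. Since $\det H_{S^*}$ has degree at most $n$, inequality~\eqref{eq:K} gives $\E\,\mathcal K\le2n(\log M+\gamma)$.
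\end{proof}

\begin{theorem}\label{thm:gen}
Suppose that Assumption I holds. In case (a) the expectations below can be omitted.

\textit{(i)} There is an estimator $\tilde\ell$, with $\tilde\ell_a$ determined by $M$, $\theta$ and the part of the model within distance $r/2+1$ of $f_a$, such that $\E\Err(\tilde\ell)\le8\theta n/\log(r+2)$.

\textit{(ii)} The limit of~\eqref{eq:bp} satisfies
\[
\E\Err(\hat\ell)\le\frac{16\,\theta\,n}{\log(r+2)} .
\]
\end{theorem}

\begin{proof}
Put $R=r+2$. If $\log R<8\theta$, take $\tilde\ell=0$. Both statements then follow from (F1) and (P1). Assume that $\log R\ge8\theta$, and choose
\[
L=\tfrac34\log R-\log M\ \ge\ \tfrac58\log R .
\]

\emph{Step 1: the local estimator.}
Let $J^{(a)}=H^T\diag(e^{u^{(a)}})H$. The prior rows give $H^TH\succeq I$, and $\|H\|\le M$. Hence the spectrum of $J^{(a)}$ lies in
\[
[\,w_ae^{-L},\ w_ae^LM^2\,].
\]
The ratio of the endpoints is $\chi=R^{3/2}$. The Chebyshev bound~\cite[Ch.~6]{Saad} provides a polynomial $P_a$ of degree at most $r/2$, depending only on this interval and on $r$, such that on the interval
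\[
|1-yP_a(y)|\le2\Bigl(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Bigr)^{R/2}\le2e^{-R^{1/4}}=:\eta .
\]
Define
\begin{equation}\label{eq:loc2}
\tilde\ell_a=w_a\,h_a^TP_a(J^{(a)})\,h_a .
\end{equation}
Expanding the matrix products expresses $\tilde\ell_a$ as a sum over closed walks from $f_a$ of length at most $r+2$. Each term depends only on the coefficients and weights along its walk and on the interval above. This proves the locality statement.

\emph{Step 2: its error.}
The spectral theorem gives $|\tilde\ell_a-\ell_a(u^{(a)})|\le\eta\,\ell_a(u^{(a)})$. By Lemma~\ref{lem:sat},
\[
\Err(\tilde\ell)\le2\mathcal K/L+\eta\,(n+\mathcal K/L).
\]
By Lemma~\ref{lem:height}, $\E\,\mathcal K/L\le3.2\,\theta n/\log R\le0.4\,n$. Since $R\ge M^8\ge256$, the number $y=R^{1/4}$ is at least $4$, and
\[
\eta\log R=8e^{-y}\log y\le8e^{-4}\log4<\log2\le\theta .
\]
Thus $\E\Err(\tilde\ell)\le(6.4+1.4)\,\theta n/\log R$, which proves (i).

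\emph{Step 3: transfer to message passing.}
Take the $r$-faithful $N$-lift of (P3), which does not depend on the parameters $\xi_j$. Its nonzero entries are copies of entries of $H$, and its absolute row and column sums are those of $H$. It therefore satisfies Assumption~I with the same $M$ and $\theta$.

The closed walks of length at most $r+2$ from a copy of $f_a$ correspond bijectively to those from $f_a$. Hence~\eqref{eq:loc2} takes the value $\tilde\ell_a$ at every copy. Applying (i) to the lift and dividing by $N$ gives $\E\sum_a|\bar\ell_a-\tilde\ell_a|\le8\theta n/\log R$. The triangle inequality now yields
\[
\E\Err(\hat\ell)\le\frac{16\theta n}{\log R}+\frac{2\,\E\,\Gamma}{t+1}.
\]
The quantity $\Gamma$ is bounded, because $J_{ii}\le M^2\max_aw_a$. Letting $t\to\infty$ proves (ii).
\end{proof}

\begin{remark}[Consequence for ENMP]
If no two clusters share two variables, Section~\ref{sec:neigh} and (P1) show that the ENMP variances converge to $\hat\Sigma_i=\lim_t1/\lambda_i^t$. Under the respective assumptions, both theorems then bound $\sum_iw_i|\hat\Sigma_i-\Sigma_{ii}|$.
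\end{remark}

\begin{remark}[Smaller clusters]\label{rem:U}
On a lattice, one $r$-cluster can contain all non-prior factors. One may instead use any partition of the non-prior factors. Let $U$ be a set of variables that meets every loop of length at most $r+2$ not contained in a part. Then statement (ii) of each theorem holds with $2|U|$ added.

Indeed, the proof of Lemma~\ref{lem:bp} applies to any partition, and its lift becomes $r$-faithful once $U$ and its copies are clamped. By (F1) and (F2), clamping changes each of $\ell$ and $\bar\ell$ by exactly $|U|$ in the $1$-norm. The clamped model satisfies the same assumption as the original one.
\end{remark}

\subsection{Computational complexity analysis}

Two factors at $x_i$ are consecutive on a loop of length at most $r+2$ exactly when their distance in $\mathbb G-x_i$ is at most $r$. Breadth-first search therefore finds the clusters in polynomial time.

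Since $\lambda^{t+1}_{c\to i}=1/[\hat\Sigma_c^t]_{ii}-\lambda^t_{i\to c}$, an iteration needs one matrix inversion per cluster. Its cost is $O(\sum_cn_c^3)$, where $n_c$ is the number of variables in $c$. By (P2), $\lceil\Gamma/(\varepsilon n)\rceil$ iterations bring the iteration error below $\varepsilon n$. For bounded degrees, this count is logarithmic in $\max_iJ_{ii}/w_i$.

The estimators~\eqref{eq:loc1} and~\eqref{eq:loc2} do not use the clusters. On graphs of bounded degree, each of their values takes a number of arithmetic operations that may grow quickly with $r$, but is independent of $n$ and of the weights.

\section{Examples and Validation}\label{sec:ex}

All examples in this section are analytical.

\subsection{DC state estimation}

In the DC model used in~\cite{YWL}, the variables are voltage angles. A flow measurement observes $B_{ik}(x_i-x_k)$, where $B_{ik}$ is a line susceptance. An injection measurement observes $\sum_kB_{ik}(x_i-x_k)$. The number $(1-\ell_a)/w_a$ is the variance of the $a$th residual, which is used in bad-data tests.

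With flow and angle measurements only, Assumption~W holds. Theorem~\ref{thm:ws} then applies to every network, with arbitrary susceptances, meter accuracies and priors.

Injection measurements can destroy walk-summability. However, all entries of the measurement rows are integer linear combinations of the susceptances. Suppose that each bus has at most $\Delta$ lines and one injection meter, each line has at most two flow meters, there are no other meters, and $|B_{ik}|\le B$ with $B\ge1$. Theorem~\ref{thm:gen} applies with $M=1+4\Delta B$ if the susceptances are integers, or if they are independent with bounded densities. The meter accuracies and the priors are again arbitrary.

\subsection{Sharpness}\label{sec:sharp}

\emph{The order $1/r$ cannot be improved.} Place $n=r/2+2$ variables on a ring. Measure each difference of consecutive variables with weight $1$, and give every prior the weight $\varepsilon$. Both Assumption~W and Assumption~I(a) hold. The only loop has length $r+4$, so all clusters are single factors.

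At the fixed point, each measurement sends the precision $\lambda$ that solves $\lambda=(\varepsilon+\lambda)/(1+\varepsilon+\lambda)$. Hence $\lambda_i=\varepsilon+2\lambda=\sqrt{\varepsilon^2+4\varepsilon}$. As $\varepsilon\to0$, the estimates $\varepsilon/\lambda_i$ of the prior factors tend to $0$. Their true leverages tend to $1/n$, because $\varepsilon\Sigma\to\mathbf1\mathbf1^T/n$. Both $\ell$ and $\hat\ell$ sum to $n$, so
\[
\liminf_{\varepsilon\to0}\Err(\hat\ell)\ge2=\frac{4n}{r+4}.
\]
Disjoint copies give arbitrarily large examples. Thus Theorem~\ref{thm:ws}(ii) is sharp to within a factor of $8$.

\emph{The form of the error measure matters.} In the same example, $\lambda_i\Sigma_{ii}\to\infty$ for every $i$. So the unweighted relative errors of the marginal variances admit no uniform bound.

Now keep the prior weight $\varepsilon$ at $x_1$ and lower the others to $\varepsilon^{3/2}$. Monotonicity of~\eqref{eq:bp} gives $\lambda_1\ge2\varepsilon^{3/4}$, whereas $\Sigma_{11}\ge1/(\mathbf1^TJ\mathbf1)$. The prior factor of $x_1$ therefore has $\hat\ell_a\to0$ and $\ell_a\to1$. So individual errors need not be small for any $r$.

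\emph{The logarithm in the iteration count is needed.} Measure differences with weight $1$ along the edges of a $3$-regular graph whose girth exceeds $r+2$, and use priors of weight $\varepsilon$. Induction in~\eqref{eq:bp} shows that the messages to the measurements satisfy $\lambda^t_{i\to c}\le2^{t+1}\varepsilon$. As long as $2^{t+2}\varepsilon\le1$, each of the $3n/2$ measurements has $\hat\ell_a^t=2/(2+\lambda^t_{i\to c})\ge4/5$. Hence $\Err(\hat\ell^t)\ge n/5$.

For large girth, $\hat\ell^t_a$ is also the exact leverage in a truncated neighborhood of $f_a$. Simply discarding the distant factors therefore cannot replace~\eqref{eq:loc1} or~\eqref{eq:loc2}.

\subsection{ENMP when clusters share two variables}

\begin{proposition}\label{prop:fail}
For every even $r\ge4$ there are arbitrarily large models with the following properties. All measurements are differences of two variables, all degrees are at most $6$, and all weights lie in $[1/6,32]$. The limiting variances $\hat\Sigma_i$ of the ENMP update~\eqref{eq:enmp} satisfy
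\[
\sum_iw_i|\hat\Sigma_i-\Sigma_{ii}|\ge n/40 .
\]
\end{proposition}

\begin{proof}
Let $n\ge20\cdot6^r$ be a multiple of four. Place the variables on a ring, with types $1,2,3,4$ repeating in this order. Measure the differences of all pairs that are one or two steps apart. Consecutive pairs of types $(1,2)$ and $(3,4)$ have weight $32$, and the other pairs have weight $1/6$. Priors of type $4$ have weight $32$, and the other priors have weight $1$. Consecutive triangles of ring measurements share a factor and have length six in $\mathbb G$. All ring measurements therefore lie in one cluster.

Next add \emph{shortcuts} one at a time. A shortcut is a difference measurement of weight $32$ between an unused variable of type $2$ and an unused variable of type $3$ whose current distance is at least $r+2$. At most $6^r$ variables are closer than this to a given variable. So at least $n/4-6^r\ge n/5$ shortcuts can be added. Every loop through a shortcut has length at least $r+4$, as one sees by considering its last-added shortcut. Each shortcut is thus a cluster by itself.

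Consider a shortcut from $x_j$, of type $2$, to $x_k$, of type $3$. Let $x_i$ be the type-$1$ predecessor of $x_j$. Three measurements of weight $32$ connect $x_i$ to a variable whose prior has weight $32$. By (F2), $\Sigma_{ii}\le4/32=1/8$.

The ring cluster contains $x_i$, $x_j$ and $x_k$, so it is excluded from both $N_{j\setminus i}$ and $N_{k\setminus j}$. The message $q_{j\leftarrow k}$ is then just the prior of $x_k$. The message $q_{i\leftarrow j}$ has precision $1+32/33<2$.

The precision of the belief of $x_i$ is the minimum, subject to $x_i=1$, of the quadratic form defined by $N_i$ and its incoming messages. Evaluate this form at $x_i=x_j=1$, with all other variables zero. The prior of $x_i$ contributes $1$, the message contributes less than $2$, and six weak measurements contribute $1$ in total. Hence $\hat\Sigma_i\ge1/4$. Each of at least $n/5$ variables with $w_i=1$ thus has an error of at least $1/8$.
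\end{proof}

These models satisfy Assumption~W. Replacing~\eqref{eq:enmp} by~\eqref{eq:bp}, with the same clusters, reduces the error to at most $32n/(r+10)$.

\section{Conclusion}\label{sec:con}

For two broad classes of linear Gaussian models, treating the short loops exactly controls the average variance error at all noise levels and for any arrangement of loops. For walk-summable models, the worst-case leverage-weighted error of cluster message passing is of order $1/r$. For integer coefficients with bounded row and column sums, and in expectation for the random coefficients of Assumption~I, it is $O(1/\log r)$. The published ENMP update inherits these guarantees when its clusters share at most one variable, and it can fail otherwise.

Theorem~\ref{thm:gen} is asymptotic in nature: it improves on the trivial bound only when $r+2>e^{8\theta}$, and a gap remains between its rate and the lower bound of order $1/r$. We have not proved a uniform bound for arbitrary fixed real coefficients without walk-summability. Convergence of the mean messages is a separate question, which is not addressed here.

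\appendix
\section{Proof of Lemma~\ref{lem:bp}}\label{app:bp}

\subsection{Proof of (P1)}

The update~\eqref{eq:bp} is monotone in the messages. Each prior always sends $w_i$, and $0\le\lambda^{t}_{c\to i}\le[J_c]_{ii}$. Since $\lambda^1\ge\lambda^0$, the messages increase to a limit. The priors keep the matrices $J_c+\diag(\lambda_{i\to c})$ positive definite, so the update is continuous along the sequence and the limit is a fixed point. The matrices $\hat\Sigma^t_c$ decrease, and so do the estimates.

The variational formula for a diagonal entry of an inverse gives $1/[\hat\Sigma^t_c]_{ii}=\lambda^t_{i\to c}+\lambda^{t+1}_{c\to i}$. Therefore
\begin{equation}\label{eq:trace}
\sum_{a\in c}\hat\ell^t_a=\operatorname{tr}(J_c\hat\Sigma^t_c)
=\sum_{i\in c}\bigl(1-\lambda^t_{i\to c}[\hat\Sigma_c^t]_{ii}\bigr)
=\sum_{i\in c}\frac{\lambda^{t+1}_{c\to i}}{\lambda^t_{i\to c}+\lambda^{t+1}_{c\to i}} .
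\end{equation}
At any fixed point, the terms on the right are $\lambda_{c\to i}/\lambda_i$. Their sum over all $c$ and $i$ is $n$.

The iteration started at $\lambda_{c\to i}=[J_c]_{ii}$ decreases to a fixed point that dominates the first one. Its estimates are no larger and also sum to $n$, so they are equal to $\hat\ell$. The prior factors then show that the two fixed points have the same totals $\lambda_i$, and hence the same messages. After one update, any nonnegative initialization lies between the starting points of these two iterations. It therefore has the same limit. \qed

\subsection{Proof of (P2)}

Put $E_t=\sum_a\hat\ell^t_a-n$. For an incident pair $(c,i)$, let $\delta=\lambda^{t+1}_{c\to i}-\lambda^t_{c\to i}$. Then $0\le\delta\le\lambda_i^{t+1}-\lambda_i^t$, and $\delta=0$ if $c$ is a prior. The corresponding term of~\eqref{eq:trace} satisfies
\[
\frac{\lambda^t_{c\to i}+\delta}{\lambda^t_i+\delta}
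\le\frac{\lambda^t_{c\to i}}{\lambda_i^t}+\frac{\delta}{\lambda_i^t+\delta}
\le\frac{\lambda^t_{c\to i}}{\lambda_i^t}+\log\Bigl(1+\frac\delta{\lambda_i^t}\Bigr).
\]
Summing over all pairs gives $E_t\le\sum_i\nu_i\log(\lambda_i^{t+1}/\lambda_i^t)$. The sequence $E_t$ is nonincreasing, $\lambda_i^0=w_i$, and $\lambda_i^{t+1}\le J_{ii}$. Hence
\[
(t+1)E_t\le\sum_{s=0}^tE_s\le\Gamma .
\]
By (P1), $E_t=\sum_a(\hat\ell_a^t-\hat\ell_a)$. \qed

\subsection{Proof of (P3)}

Every finite graph has finite covers of arbitrarily large girth, because free groups are residually finite. Choose an $N$-sheeted cover of the cluster graph with girth greater than $4t+2$. Replace each copy of a cluster by copies of its factors, attached to the adjacent copies of its variables. This produces an $N$-lift of the model.

Every loop of $\mathbb G$ of length at most $r+2$ lies in one cluster, so it lifts to loops. A closed walk of length at most $r+2$ can be reduced to a point by deleting such loops and back-and-forth steps. The lift is therefore $r$-faithful.

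Fix a copy $a'$ of a factor $a$, and let $c'$ be its cluster. In the lifted cluster graph, delete all non-prior clusters at distance greater than $2t$ from $c'$. The component of $c'$ is then a tree, on which~\eqref{eq:bp} is exact Gaussian elimination. The deleted clusters correspond to the zero initial messages. So the leverage of $a'$ in this reduced model is $\hat\ell_a^t$.

By (F2), the leverage of $a'$ in the full lift is at most $\hat\ell_a^t$. Averaging over the copies gives $\bar\ell_a\le\hat\ell^t_a$. Fact (F1), applied to the lift, gives $\sum_a\bar\ell_a=n$. Thus
\[
\sum_a|\bar\ell_a-\hat\ell_a|
\le\sum_a(\hat\ell^t_a-\bar\ell_a)+\sum_a(\hat\ell^t_a-\hat\ell_a)=2E_t ,
\]
and (P2) completes the proof. \qed

\end{document}
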